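# The Size of Linear and Semidefinite Models for Diameter-Constrained Minimum Spanning and Steiner Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Gouveia and Magnanti modeled the diameter-constrained minimum spanning tree problem with $O(n^3)$ inequalities, and used $O(n^4)$ to strengthen the model when the diameter bound $D$ is odd. We determine how large a strong model must be. Fix $D\ge4$, and consider relaxations on the complete graph whose constraints do not depend on the nonnegative edge costs. The least size at which the worst-case integrality gap is subpolynomial has exponent exactly $\lceil D/2\rceil+1$ for linear programs. It has exponent exactly $\lceil D/2\rceil$ for semidefinite programs, measured by matrix order. At these sizes the gap is $O(\log n)$, and any fixed reduction of the exponent forces a gap of $n^{\Omega(1)}$. Thus an odd diameter has the same exponent as the next even one, and semidefinite constraints save exactly one factor of $n$. For Steiner trees with $n^\kappa$ required nodes, where $0<\kappa\le1$ is fixed, the two exponents are $\lceil D/2\rceil+\kappa$ and $\lceil D/2\rceil$.

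**Keywords:** Spanning Trees, Steiner Trees, Diameter Constraints, Extended Formulations, Semidefinite Programming

## 1. Introduction

Let $(V,E)$ be the complete graph on $n$ nodes, and let $R\subseteq V$ contain at least two required nodes. A tree is *feasible* if it contains $R$ and none of its paths has more than $D$ edges. Given costs $c\ge0$, we seek a cheapest feasible tree. The case $R=V$ is the diameter-constrained minimum spanning tree problem (DMST). Throughout, $D\ge4$ is fixed and
$$H=\lfloor D/2\rfloor,\qquad \ell=\lceil D/2\rceil,\qquad s=H-1.$$

Gouveia and Magnanti (2001) built flow models that choose a central node or edge together with the tree. Odd diameters proved harder in their experiments. Their best bounds for that case came from a model with a supernode for each possible central edge, which is $n$ times larger. This raises two questions. Could other variables or inequalities avoid the increase? And how large must a strong model be for a given diameter?

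A *relaxation of size $r$* is the projection onto $x\in\mathbb R^E$ of a system of linear equations and one constraint $M(x,w)\succeq0$, where $M$ is an affine symmetric matrix of order $r$. It must contain the incidence vector of every feasible tree. It may depend on $n$, $R$ and $D$, but not on $c$. It is *linear* if $M$ is diagonal, in which case $r$ counts inequalities. Its *gap* is the supremum, over $c\ge0$, of the ratio of the optimal tree cost to the relaxation's bound.

**Theorem 1.** Fix $D\ge4$.

(a) There are a linear relaxation of size $O(|R|n^\ell)$ and a semidefinite relaxation of size $O(n^\ell)$, both with gap $O(\log|R|)$.

(b) For every $\kappa\in(0,1]$ and $\varepsilon>0$ there is a $\delta>0$ such that the following holds for all large $n$ and all $R$ with $|R|\ge n^\kappa$. Every linear relaxation of size at most $|R|n^{\ell-\varepsilon}$, and every semidefinite relaxation of size at most $n^{\ell-\varepsilon}$, has gap at least $n^\delta$.

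**Table I. Threshold sizes for the DMST**

| $D$ | 4 | 5, 6 | 7, 8 | 9, 10 |
|---|---|---|---|---|
| Linear | $n^3$ | $n^4$ | $n^5$ | $n^6$ |
| Semidefinite | $n^2$ | $n^3$ | $n^4$ | $n^5$ |

Later work on the DMST has produced layered graph models (Gouveia, Simonetti and Uchoa (2011)) and new facets (Gouveia, Leitner and Ljubić (2020)). The closest lower bounds concern directed Steiner trees. Li and Laekhanukit (2022), building on Zosin and Khuller (2002), proved a polynomial gap for the flow relaxation. For layered digraphs of height $h$, Hajiaghayi and Yun (2026) showed that size $n^{h+O(1)}$ gives a logarithmic gap. They also showed that a subpolynomial gap requires linear or semidefinite size $n^{ch}$ for a constant $c>0$. Such bounds determine the exponent up to a constant factor. They cannot distinguish a central edge from a central node, or linear from semidefinite models. Theorem 1 determines both exponents.

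A saving of a factor $n$ also occurs for exact descriptions of the unconstrained spanning tree polytope. That polytope has a quadratic semidefinite description (Pokutta (2026)) but needs nearly cubic linear size (Pelleriti and Pokutta (2026)). Our separation persists when the linear program is allowed a small polynomial gap.

The proof rests on three ideas.

First, a Gram matrix can enforce all the cut conditions of a transportation problem with no row for the individual flows. Aaronson (2005) made a related use of the max-flow min-cut theorem for unitary matrices.

Second, we construct signed "solutions" whose defect cannot be seen without inspecting $\ell$ nodes of a tree at once. When $D$ is odd, both ends of the central edge are among these nodes. To show that true trees are expensive, we iterate the Zosin–Khuller argument, in which each node serves a small exceptional set of terminals cheaply.

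Third, we hide each node of this example among many candidates, so that each inspection multiplies the size of any relaxation by nearly $n$. We adapt the polynomial approximation method of Lee, Raghavendra and Steurer (2015), and the rectangle decompositions of Göös et al. (2016) and Kothari, Meka and Raghavendra (2017), so that nothing is lost in the exponent.

Section 2 gives the two models. Section 3 constructs the example, and Section 4 places it in a network. Section 5 returns to the flow models, and Section 6 concludes. The Appendix proves the rank bounds used in Section 4.

## 2. Basic Formulations

### 2.1 A Linear Model

A *center* $C$ is a node when $D$ is even and an edge when $D$ is odd. A tree with at least one edge has diameter at most $D$ exactly when all its nodes lie within $H$ edges of some center in the tree.

A *prefix* is a center $C$ or a sequence $(C,v_0,\dots,v_j)$ with $v_0\in C$ and $j\le s$. Nodes may repeat. The prefix is *full* if $j=s$. Its *edge* is $\{v_{j-1},v_j\}$ when $j\ge1$ and these nodes differ. For odd $D$, the edge of the prefix $C$ is $C$ itself. Other prefixes have no edge.

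In this section, $Q$ ranges over prefixes with $j=s-1$, and $k$ ranges over $R$. The variable $X_P$ records that prefix $P$ is used, $Y_{Pk}$ that it leads to $k$, and $U_{vk}$ that the last step to $k$ starts at $v$.

**Table II. Model PATH**

$$
\begin{aligned}
&\textstyle\sum_C X_C=1,\qquad Y_{Ck}=X_C,\qquad Y_{Pk}=\sum_vY_{Pv,k}\ \ (P\text{ not full}) &&(1)\\
&0\le Y_{Pk}\le X_P &&(2)\\
&\textstyle U_{vk}\ge\sum_QY_{Qv,k} &&(3)\\
&\textstyle x_e\ge\sum_{P\text{ with edge }e}X_P+\sum_{(v,k):\{v,k\}=e}U_{vk}. &&(4)
\end{aligned}
$$

Path models are known for a fixed root; see Rothvoß (2011), Friggstad et al. (2014), and Pashkovich, Pozzi and Sanità (2026). The rounding below is that of Garg, Konjevod and Ravi (2000).

**Proposition 2.1.** PATH is a linear relaxation of size $O(|R|n^\ell)$ with gap $O(\log|R|)$.

*Proof.* There are $O(n^\ell)$ prefixes. Given a feasible tree, pad the path from its center to each $k$ with copies of $k$ until it has $H$ steps. The indicators of these walks satisfy (1)–(4).

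Now take any solution. Replace $X_P$ by $\max_kY_{Pk}$, so that $X$ does not increase when a prefix is extended. Give each full $P$ one more extension $Pk$ for every $k$, with $X_{Pk}=Y_{Pk}$. The total cost of the edges of all these sequences, weighted by $X$, is at most $c\cdot x$.

Choose $C$ with probability $X_C$. Starting from $C$, select each one-step extension $P'$ of a selected $P$ independently with probability $X_{P'}/X_P$. Given $C$, the number $N_k$ of selected final extensions $Pk$ has mean 1. Pairs of them with longest common prefix $P$ contribute at most $Y_{Pk}^2/(X_PX_C)\le Y_{Pk}/X_C$ to $\mathbb EN_k^2$. Each length of $P$ thus contributes at most 1, as do the identical pairs. Hence $\mathbb EN_k^2\le H+2$ and $\Pr[N_k>0]\ge1/(H+2)$.

Repeat $\lceil(H+2)\ln|R|\rceil$ times with the same $C$. Each $k$ is then missed with probability at most $1/|R|$. For a missed $k$, add a walk drawn with probabilities $Y_{Pk}/X_C$. Each repetition, and the final repair, has expected cost at most $c\cdot x$. A breadth-first tree grown from $C$ in the union is feasible. ♦

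### 2.2 A Smaller Semidefinite Model

Only the constraints (2) for full prefixes number more than $O(n^\ell)$. Model GRAM deletes them. In their place it requires a positive semidefinite matrix, viewed as the Gram matrix of vectors $f_P$ ($P$ full), $g_{Qk}$ and $h_{vk}$. For each $k$ it imposes the following linear equations on that matrix.

i) Each of the families $\{f_P\}_P$, $\{g_{Qk}\}_Q$ and $\{h_{vk}\}_v$ is orthogonal, with squared norms $X_P$, $Y_{Qk}$ and $U_{vk}$ respectively.

ii) $\langle f_{Qv},g_{Qk}\rangle=\langle f_{Qv},h_{vk}\rangle=\langle g_{Qk},h_{vk}\rangle=Y_{Qv,k}$.

iii) $f_{Qv}$ is orthogonal to $g_{Q'k}$ for $Q'\ne Q$, and to $h_{v'k}$ for $v'\ne v$.

**Proposition 2.2.** GRAM is a relaxation of size $O(n^\ell)$, and its projection is contained in that of PATH.

*Proof.* The number of vectors and remaining inequalities is $O(n^\ell+|R|n^{\ell-1}+n^2)=O(n^\ell)$. For a feasible tree, let $P(k)$ be the full prefix of the walk to $k$. With orthonormal vectors $e_P$, take $f_P=X_Pe_P$, $g_{Qk}=Y_{Qk}e_{P(k)}$ and $h_{vk}=U_{vk}e_{P(k)}$. These satisfy i)–iii).

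Now take any solution of GRAM and fix $k$. For a set $\mathcal Q$ of prefixes $Q$ and a set $J\subseteq V$, conditions i)–iii) and (1) give
$$0\le\Big\|\sum_{Q\in\mathcal Q,\,v\notin J}f_{Qv}+\sum_{v\in J}h_{vk}-\sum_{Q\in\mathcal Q}g_{Qk}\Big\|^2=\sum_{Q\in\mathcal Q,\,v\notin J}X_{Qv}+\sum_{v\in J}U_{vk}-\sum_{Q\in\mathcal Q}Y_{Qk}.$$
These are the cut conditions for shipping supplies $Y_{Qk}$ over arcs $(Q,v)$ of capacity $X_{Qv}$ to sinks of capacity $U_{vk}$. A feasible flow therefore exists. Substituting it for the values $Y_{Qv,k}$, for every $k$, gives a solution of PATH with the same $x$. ♦

These two propositions prove Theorem 1(a).

## 3. An Example That Hides the Path from the Center

We use the standard orthogonal decomposition $F=\sum_SF_S$ of a function of independent finite random variables. The component $F_S$ depends only on the variables in $S$ and has mean zero in each of them. The *degree* of $F$ is the largest $|S|$ with $F_S\ne0$. For matrices, $\|\cdot\|$ is the Frobenius norm. Unless specified otherwise, expectations are uniform.

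Let $\mathrm{Ent}$ be the binary entropy function. Choose $1/12\ge\theta_{s-1}\ge\dots\ge\theta_0>0$, in this order, so that
$$H\cdot\mathrm{Ent}(6\theta_{s-1})\le\tfrac1{12},\qquad H\cdot\mathrm{Ent}(6\theta_{m-1})\le\theta_m^2\quad(1\le m<s).\tag{5}$$
Put $\theta=\theta_0$ and $\eta=16^{-1/\theta}$. Let $N\ge4/\theta^2$ be a large multiple of 6, fixed below, and let $\mathcal I$ consist of the sets $I\subseteq[N]$ with $\big||I|-N/2\big|\le\theta N$.

### 3.1 The Core Model for One Terminal

We build a rooted tree of depth $s$ whose vertices are called *slots*. A slot of depth less than $s-1$ has one child for each $I\in\mathcal I$. A slot of depth $s-1$ has $2^{5N/6}$ children for each $I\in\mathcal I$.

Each slot *owns* $N$ new *positions*, indexed by $[N]$. A child associated with $I$ *inherits* its parent's own positions indexed by $I$, together with everything the parent inherited. The *scope* of a slot consists of its own and its inherited positions.

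When $D$ is odd there is one more slot, the *selector*, outside the tree. Its scope is its own $N$ positions. It will represent the second end of the central edge.

Let $a$ assign a bit to every position. A leaf *accepts* $a$ if $a$ equals 1 throughout its scope. For odd $D$, call $a$ *active* if it equals 1 on the selector's positions. For even $D$, every $a$ is active. The fraction of active vectors is $\alpha_0=2^{-N}$ or $\alpha_0=1$, respectively.

Consider a leaf $h$ with path $u_0,\dots,u_s=h$ and associated sets $I_1,\dots,I_s$. Define two events.

- $F_h$: the vector $a$ is active and, for every $j<s$, its restriction to the own positions of $u_j$ is the indicator of $I_{j+1}$.
- $E_h$: the event $F_h$ holds and all own bits of $h$ are 1.

On $E_h$, the leaf $h$ accepts $a$.

Let $\Lambda$ consist of the leaves and an extra label $\bot$. With $W=(2^{-N/12}+\ell2^{-N/6})^{-2}$, define
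$$w(h\mid a)=W\,1_{E_h}(a),\qquad w(\bot\mid a)=1-W\sum_h1_{E_h}(a).$$
These weights sum to 1, although the last can be negative. Directly from the definitions,
$$\mathbb E[w(\bot\mid a)\mid a\text{ active}]=1-\frac{(|\mathcal I|/2^N)^s}{(1+\ell2^{-N/12})^2}.\tag{6}$$
This tends to zero as $N$ grows. Fix $N$ so that it is at most $\eta$.

Call a set of positions *admissible* if it lies in the union of at most $\ell-1$ scopes.

**Proposition 3.1.** If $p(a)$ has components only on admissible sets, then $\mathbb E[w(\lambda\mid a)p(a)^2]\ge0$ for every $\lambda\in\Lambda$.

*Proof.* Only $\lambda=\bot$ needs an argument. Fix a leaf $h$. Its *stations* are $u_0,\dots,u_s$ and the selector, if present. There are exactly $\ell$ stations for either parity of $D$.

Given at most $\ell-1$ slots, map each tree slot to its lowest common ancestor with $h$, and map the selector to itself. Some station is missed. If that station is $h$ or the selector, the scopes of the given slots avoid all its own positions. If it is $u_j$ with $j<s$, they meet its own positions only within $I_{j+1}$. So every admissible set avoids one of $\ell$ fixed sets, each consisting of at least $N/3$ positions whose bits $E_h$ prescribes.

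Let $p'$ have only admissible components. Split it into $\ell$ orthogonal parts according to the first set avoided. Multiplication by $1_{E_h}$ scales the $L^2$ norm of each part by at most $2^{-N/6}$. Therefore
$$\mathbb E[1_{E_h}p'^2]\le\ell\,2^{-N/3}\,\mathbb Ep'^2.\tag{7}$$

Write $p=p_h^0+p_h^1$, where $p_h^0$ is the average of $p$ over the own bits of $h$. An admissible set meets the own positions of fewer than $\ell$ leaves, so $\sum_h\mathbb E(p_h^1)^2\le\ell\,\mathbb Ep^2$. By (7),
$$\sum_h\mathbb E[1_{E_h}(p_h^1)^2]\le\ell^22^{-N/3}\,\mathbb Ep^2.$$
At most $2^{5N/6}$ of the events $F_h$ hold at once. Hence, by Jensen's inequality,
$$\sum_h\mathbb E[1_{E_h}(p_h^0)^2]\le2^{-N}\sum_h\mathbb E[1_{F_h}p^2]\le2^{-N/6}\,\mathbb Ep^2.$$
The triangle inequality now gives $\sum_h\mathbb E[1_{E_h}p^2]\le\mathbb Ep^2/W$. ♦

### 3.2 Many Terminals

We will use the next lemma three times.

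**Lemma 3.2.** Let $\Phi$ be a symmetric matrix of order $r$ whose entries have degree at most $d$. Suppose that its operator norm is always at most $\Gamma$, and that it has an eigenvalue at most $-\omega<0$ with probability at least $\beta>0$. Then some matrix $Q$ of degree $O\big(\frac{d\Gamma}{\omega}\log\frac{2r\Gamma}{\beta\omega}\big)$ satisfies $\mathbb E\|Q\|^2=1$ and $\mathbb E\operatorname{tr}(Q^T\Phi Q)\le-\omega/2$.

*Proof.* Take a scalar multiple of $(\Gamma I-\Phi)^m$. The expected trace is then an average of eigenvalues $x$ with weights $(\Gamma-x)^{2m}$. The total weight is at least $\beta(\Gamma+\omega)^{2m}$. The eigenvalues above $-3\omega/4$ therefore have relative weight at most $(r/\beta)(1-\omega/(8\Gamma))^{2m}$. This is at most $\omega/(8\Gamma)$ for $m=\lceil\frac{4\Gamma}{\omega}\ln\frac{8r\Gamma}{\beta\omega}\rceil$. The average is then at most $-\frac34\cdot\frac78\,\omega+\frac18\omega<-\omega/2$. ♦

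We also record a consequence of the Cauchy–Schwarz inequality. If $|\psi|\le\Gamma$, $\mathbb E\|G\|^2\le1$, $\mathbb E\|G-G'\|^2\le e^2$ and $\mathbb E[\psi\|G'\|^2]\ge0$, then
$$\mathbb E[\psi\|G\|^2]\ge-\Gamma e(2+e).\tag{8}$$

Now take $q$ terminals and $M$ *names*. A *table* assigns a string $a(i,j)\in\{0,1\}^q$ to each position $i$ and name $j$. A *naming* $\phi$ chooses a name for every position. It gives terminal $x\in[q]$ the bit vector $a^{\phi,x}=(a(i,\phi_i)_x)_i$. Each terminal also has a label $\lambda_x\in\Lambda$.

Given $t\ge1$, let $\mathcal V$ be the span of the functions of $(\phi,\lambda)$ that depend only on the names of an admissible set and on at most $t$ labels. Fix $\xi>0$ with $\xi\le\eta\alpha_0/2$ and $\xi^\theta\le\alpha_0/8$.

**Proposition 3.3.** For every $t$ there are $q$, $M$, a table, and a signed measure on pairs $(\phi,\lambda)$ of total mass 1, with expectation $\tilde{\mathbb E}_0$, such that:

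i) the marginal of $\phi$ is uniform;

ii) $\tilde{\mathbb E}_0\,p^2\ge0$ for all $p\in\mathcal V$;

iii) for every $\phi$ and uniform $x$, each value of $a^{\phi,x}$ has probability within a factor 2 of its uniform probability;

iv) on average over $x$, the event "$a^{\phi,x}$ is active and $\lambda_x=\bot$" has mass at most $2\eta\alpha_0$, and the event "$\lambda_x$ is a leaf that does not accept $a^{\phi,x}$" has mass at most $\xi$.

*Proof.* Put $M=q^{7t}$, choose the table uniformly, and let $q\to\infty$. Define
$$\psi_0=\sum_{J\subseteq[q],\,|J|\le2t}\ \prod_{x\in J}\big(|\Lambda|\,w(\lambda_x\mid a^{\phi,x})-1\big).$$
Then $|\psi_0|\le\Gamma=O(q^{2t})$. For fixed $\phi$, on functions of degree at most $2t$ in $\lambda$, integration against $\psi_0$ agrees with summation against $\prod_xw(\lambda_x\mid a^{\phi,x})$. Our measure has density $(\psi_0+\xi)/(1+\xi)$. Property i) is immediate.

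For each $\phi$, the $q$ vectors $a^{\phi,x}$ are independent and uniform. There are $q^{O(1)}$ namings. By Hoeffding's inequality, with probability tending to 1, all their empirical distributions are within a factor $1\pm q^{-1/3}$ of uniform. This gives iii), and with (6) it gives the first part of iv). The second part holds because $w(h\mid a)=0$ unless $h$ accepts $a$.

It remains to show that ii) holds with probability at least $1/2$. Decompose $\mathcal V$ orthogonally according to the component $S$ in the variables $\phi$. There are $O(1)$ admissible sets $S$. Let the column vector $v_S(\phi_S,\lambda)$ list an orthonormal basis of the part indexed by $S$, and let $v$ concatenate these vectors. The matrix $\Phi=\mathbb E_{\phi,\lambda}[\psi_0vv^T]$ has order $q^{O(1)}$, operator norm at most $\Gamma$, and degree $O(1)$ in the table entries $a(i,j)$.

If ii) fails, $\Phi$ has an eigenvalue below $-\xi$. Suppose this has probability at least $1/2$. Lemma 3.2 gives a matrix $Q$ of degree $\Delta=O(\Gamma\log q)$ in the table. Let $Q^S$ be its block of rows indexed by $S$. Then $G=v^TQ=\sum_Sv_S^TQ^S$ satisfies
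$$\mathbb E\|G\|^2=1,\qquad\mathbb E[\psi_0\|G\|^2]\le-\xi/2.$$

Obtain $G'$ by averaging each $Q^S$ over the entries $a(i,\phi_i)$ with $i\notin S$. This deletes a given component of $Q^S$ with probability at most $\Delta/M$, independently of $(\phi_S,\lambda)$. Hence $\mathbb E\|G-G'\|^2=O(\Delta/M)$.

Fix $\phi$ and all table entries that $\phi$ does not select. For each $\lambda$, every coordinate of $G'$, as a function of $(a^{\phi,x})_{x\in[q]}$, lies in the $q$-fold tensor power of the space in Proposition 3.1. It also has degree at most $t$ in $\lambda$. Tensor products of positive semidefinite forms are positive semidefinite, so $\mathbb E[\psi_0\|G'\|^2]\ge0$. Since $\Gamma^2\Delta/M\to0$, this contradicts (8). ♦

### 3.3 Amplifying the Example

Fix the objects of Proposition 3.3. Their sizes depend only on $D$ and $t$. We take $b$ copies, called *blocks*, and put
$$L=Nb,\qquad z=2^b,\qquad\alpha=\alpha_0^b.$$
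We assume $z\ge2H$.

From now on, a slot of depth $m$ is a $b$-tuple of the earlier slots of depth $m$, with parents taken blockwise. For odd $D$ there is again one selector. Let $\mathcal U$ be the set of slots. The number of tree slots of depth $m$ is at most
$$n_m=2^{mL}\quad(m<s),\qquad n_s=2^{(s+5/6)L}.$$

A *color* $\sigma_u$ of slot $u$ names the positions of its scope in each block. The colors of a parent and a child *agree* if, in each block, they give the same names to common positions.

The terminals are the elements of $K=[q]^b$. A position $i$ named $j$ in block $d$ gives terminal $k$ the bit $a(i,j)_{k_d}$. A colored leaf *covers* $k$ if it accepts these bits in all but at most $2\theta b$ blocks. Terminal $k$ is *active* if it is active in every block. For odd $D$, this depends only on the selector's color.

Terminal $k$ has a label $\lambda_k\in\Lambda^b$. If more than $\theta b$ entries are $\bot$, then $k$ *exits*. Otherwise $k$ *points to* the leaf obtained by replacing each $\bot$ with one fixed leaf of the original tree.

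The cost $f_0(\sigma,\lambda)$ is the sum of the following charges.

- A tree slot of depth $m\ge1$ pays $1/n_m$ if its color agrees with its parent's, and $z$ otherwise.
- A terminal pays $\gamma=2\cdot4^b/(\alpha|K|)$ if it exits while active, or if it points to a leaf that does not cover it.

Take the product of $b$ copies of the signed measure, with variables $(\phi^d,\lambda^d)$ in block $d$. Color the slots by restricting the namings $\phi^d$, and set $\lambda_k=(\lambda^d_{k_d})_d$. Write $\tilde{\mathbb E}$ for the resulting expectation on colors and labels. A function has *bidegree at most $(i,j)$* if it is a sum of functions that each depend on at most $i$ colors and $j$ labels.

**Proposition 3.4.** The colors have a nonnegative joint marginal, and $\tilde{\mathbb E}p^2\ge0$ for every $p$ of bidegree at most $(\ell-1,t)$. Moreover, $\tilde{\mathbb E}f_0\le s+4$.

*Proof.* The first claim follows from Proposition 3.3 i). The second follows from ii), since $p\in\mathcal V^{\otimes b}$.

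Colors always agree under this measure, so the slots pay at most $s$. The events in iv), the event of being active, and their complements are disjoint unions of events with indicators in $\mathcal V$. They therefore have nonnegative mass, as does the event of being active with a leaf label. Masses multiply across blocks.

Averaged over $k$, exiting while active has mass at most $2^b(2\alpha_0)^b\eta^{\theta b}=\alpha4^{-b}$. Pointing to a leaf that does not cover $k$ requires more than $\theta b$ blocks whose label is a leaf that does not accept. This has average mass at most $2^b\xi^{\theta b}\le\alpha4^{-b}$. So the terminals pay at most $2\gamma|K|\alpha4^{-b}=4$. ♦

A true tree may use the same slot with several colors. Define a *colored tree* to be a rooted tree of colored copies of slots. Its root is a copy of the root slot, and each child is a copy of a child slot with an agreeing color.

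**Proposition 3.5.** Suppose a colored tree has at most $zn_m$ nodes of depth $m$ for every $m$. Whatever the selector's color, at least $\alpha2^{-b}|K|/2=z/\gamma$ active terminals are covered by none of its nodes of depth $s$.

*Proof.* Choose $k$ uniformly. By Proposition 3.3 iii), it is active with probability at least $\alpha2^{-b}$.

Each node gives $k$ a vector of $L$ bits on its own positions. The nodes of one path and the selector own distinct positions, so in each block their names extend to a naming. By iii), the joint distribution of their bit vectors is at most $2^b$ times the uniform distribution.

Call $k$ *heavy* at a node of depth $j<s$ if its vector there has more than $(1/2+\theta_j)L$ ones. A uniform vector is heavy with probability at most $2^{-2\theta_j^2L}$.

Suppose a leaf covers $k$, and $k$ is not heavy at its ancestor of depth $j$. The next node on the path inherits at least $(1/2-\theta)L$ of that ancestor's own positions, and at most $2\theta L$ of them carry a zero. So at most $(\theta_j+3\theta)L$ of the other own positions carry a one. The vector at depth $j$ is therefore within Hamming distance $6\theta_jL$ of the indicator of the inherited positions. Given the next node, it has at most $2^{\mathrm{Ent}(6\theta_j)L}$ possible values.

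Charge each covered active terminal to the first node at which it is heavy on the path to a covering leaf. By (5), the fraction of $K$ charged at depth $m<s$ is at most
$$zn_m\cdot2^b\alpha\cdot2^{-mL+\theta_m^2L}\cdot2^{-2\theta_m^2L}\le4^b\alpha2^{-\theta^2L}.$$
If the terminal is never heavy, charge it to the leaf, where its vector has at most $2\theta L$ zeros. By (5) again, the fraction charged to leaves is at most
$$zn_s\cdot2^b\alpha\cdot2^{-(s+1)L+L/12}=4^b\alpha2^{-L/12}\le4^b\alpha2^{-\theta^2L}.$$
Since $\theta^2L\ge4b$, the total is at most $H\alpha4^{-b}\le\alpha2^{-b}/2$. ♦

## 4. Lower Bounds for All Relaxations

### 4.1 Hiding the Example

We give each slot $\nu$ candidates and each terminal $\mu$ candidates, and define a matrix as follows.

- A *row* $(\chi,\tau)$ gives each slot candidate a color $\chi(u,i)$ and chooses one candidate $\tau_k\in[\mu]$ for each terminal.
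- A *column* $(\pi,y)$ chooses one candidate $\pi_u\in[\nu]$ for each slot and gives each terminal candidate a label $y(k,j)$.

A row and a column together determine
$$\sigma_u=\chi(u,\pi_u),\qquad\lambda_k=y(k,\tau_k).\tag{9}$$
Thus any function $f(\sigma,\lambda)\ge0$ defines a matrix $F$. Its *semidefinite rank* is the least order of matrices $A(\chi,\tau),B(\pi,y)\succeq0$ with $F=\operatorname{tr}(AB)$. Its *nonnegative rank* is the least such order with diagonal matrices.

**Proposition 4.1.** Fix $t\ge\ell\ge2$. Let $\psi$ and $f$ be functions of $(\sigma,\lambda)$, and let $\Gamma\ge2$. Suppose that:

i) $|\mathcal U|$, $|K|$ and $\sum_S\max|\psi_S|$ are at most $\Gamma$, and $0\le f\le\Gamma$;

ii) $\mathbb E[\psi f]\le-1$;

iii) $\mathbb E[\psi p^2]\ge0$ for every $p$ of bidegree at most $(\ell-1,t)$;

iv) the conditional expectation of $\psi$ given any set of at most $\ell$ colors is nonnegative.

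If $\nu\ge\mu\ge2$ and $\mu^{t+1}\ge\nu^{2\ell}$, then $F$ has semidefinite rank at least $\nu^\ell/(\Gamma\log_2\nu)^{O(1)}$ and nonnegative rank at least $\mu\nu^\ell/(\Gamma\log_2\nu)^{O(1)}$. The constants depend only on $\ell$ and $t$.

The Appendix gives the proof.

### 4.2 The Network

We now turn rows into cost vectors and columns into trees. The network has the following nodes, each with a *level*.

- For each tree slot $u$ of depth $m$, there are nodes $(u,i)$, $i\in[\nu]$, of level $m$. Those of level 0 are the *root nodes*.
- There are terminal nodes $(k,j)$, $j\in[\mu]$, of level $H$.
- For odd $D$, there are $\nu$ disjoint *selector paths*, each with nodes of levels $0,\dots,s$. Path $i$ carries the color of the selector's candidate $i$.
- There is a *hub path* $o_1,\dots,o_s$, where $o_m$ has level $m$.
- There are two *tails*, each a path with nodes of levels $-1,\dots,-H$.
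- All other nodes are *spare* and have level 1.

We place the terminal nodes and the far ends of both tails in $R$. The *exit nodes* are the level-$s$ nodes of the selector paths when $D$ is odd. When $D$ is even, the only exit node is $o_s$.

**Table III. The costs defined by a row $(\chi,\tau)$**

| Edge | Cost |
|---|---|
| Between candidates of a slot of depth $m\ge1$ and of its parent, with agreeing colors | $1/n_m$ |
| Leaf candidate to $(k,j)$ | $\gamma$ if $j=\tau_k$ and its color does not cover $k$; otherwise 0 |
| Exit node to $(k,j)$ | $\gamma$ if $j=\tau_k$ and $k$ is active (for odd $D$, under that path's color); otherwise 0 |
| Along a selector path, the hub path or a tail | 0 |
| $o_m$ to a slot or selector node of level $m$ | 0 |
| $o_1$ to a node of level 0 or a spare node | 0 |
| Root node to a selector node of level 0 | 0 |
| Level $-1$ node of the first tail to a root node | 0 |
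| Level $-1$ node of the second tail to a root node ($D$ even) or to a selector node of level 0 ($D$ odd) | 0 |
| Any other edge | $z$ |

**Proposition 4.2.** For every row, every feasible tree costs at least $z$. Each column defines a feasible spanning tree whose cost under every row is $f_0(\sigma,\lambda)$, with $(\sigma,\lambda)$ given by (9).

*Proof.* Suppose a feasible tree costs less than $z$. It uses no edge from the last line of Table III, so each of its edges changes the level by at most one.

The path between the far ends of the tails has at least $2H$ edges when $D$ is even, and at least $2H+1$ when $D$ is odd. It therefore has exactly $D$ edges. Its middle is a root node in the even case, and an edge from a root node to the start of a selector path in the odd case. Every node of the tree lies within $H$ edges of this center.

The path from the center to a terminal node must then gain a level at every step. It either runs through slot candidates with agreeing colors or arrives from an exit node. For odd $D$, that exit node lies on the central selector path.

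The slot candidates on these paths, with the central root node, form a colored tree. Each one at depth $m\ge1$ pays $1/n_m$, so there are fewer than $zn_m$ of them. By Proposition 3.5, at least $z/\gamma$ of the nodes $(k,\tau_k)$ are attached by edges of cost $\gamma$. This is a contradiction.

Given a column, build a tree as follows.

1. Join the nodes $(u,\pi_u)$ as their slots are joined.
2. Attach the hub path and, for odd $D$, the chosen selector path to the chosen root node.
3. Attach the tails to the chosen nodes of level 0.
4. Attach $(k,j)$ to the chosen exit node or the chosen leaf candidate, as its label $y(k,j)$ directs.
5. Attach every remaining node to its hub.

All nodes lie within $H$ edges of the center, and the positive edge costs are exactly the charges in $f_0$. ♦

### 4.3 Proof of Theorem 1(b)

Take $t=\lceil4\ell/\kappa\rceil$ and $f=f_0-(s+5)$. For large $b$, Proposition 4.2 gives $f\ge0$. Proposition 3.4 gives $\tilde{\mathbb E}f\le-1$.

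Consider the density of our signed measure with respect to independent uniform colors and labels. Let $\psi$ be the sum of its components that involve at most $2\ell-2$ colors and $2t$ labels. Then $\mathbb E[\psi g]=\tilde{\mathbb E}g$ for every $g$ of bidegree at most $(2\ell-2,2t)$. The function $f$ has bidegree at most $(2,1)$, and $2\le\ell\le2\ell-2$. So Proposition 3.4 gives conditions ii)–iv) of Proposition 4.1.

The total variation of the signed measure, the number of variables, and the number of values of each variable are all $2^{O(b)}$. Each retained component is a signed sum of $O(1)$ marginal densities on $O(1)$ variables. Also $f\le2^{O(b)}$. Thus condition i) holds with $\Gamma=C^b$, for a constant $C\ge2$ that depends only on $D$ and $\kappa$.

For a small constant $\delta>0$, set
$$b=\lfloor2\delta\log_2n\rfloor,\qquad\nu=\lfloor n/\Gamma^2\rfloor,\qquad\mu=\lfloor|R|/\Gamma^2\rfloor.$$
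For large $n$, the network fits in $V$, and its terminal nodes and tail ends fit in $R$. Moreover $\mu\ge n^{\kappa/2}$, so $\mu^{t+1}\ge\nu^{2\ell}$.

Suppose a relaxation of size $r$ has gap less than $n^\delta$. Since $n^\delta\le z/(s+5)$, its bound is at least $s+5$ for the costs of every row.

We apply the factorization theorem of Yannakakis (1991) and Gouveia, Parrilo and Thomas (2013), in the form of Braun, Pokutta and Zink (2019, Theorem 3.5). It says that if a relaxation of size $r$ has bound at least $\beta$ for a family of cost vectors, then the matrix $(c(T)-\beta)_{c,T}$ over feasible trees $T$ has semidefinite rank at most $r+1$. If the relaxation is linear, the matrix has nonnegative rank at most $r+1$.

By Proposition 4.2, $F$ is such a matrix for $\beta=s+5$, up to repeated or omitted rows and columns. Proposition 4.1 gives $r+1\ge n^{\ell-O(\delta)}$, and in the linear case $r+1\ge|R|n^{\ell-O(\delta)}$. The implied constants depend only on $D$ and $\kappa$. Taking $\delta$ small in terms of $\varepsilon$ completes the proof. ♦

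## 5. Consequences for the Flow Models

Let $R=V$. The hop-indexed models HopDMCF and HopDEMCF of Gouveia and Magnanti (2001) are linear relaxations of size $O(n^3)$.

Their model Enh-HopDMCF prices an arc from a supernode $\{p,q\}$ to a node $j$ at $\min\{c_{pj},c_{qj}\}$. Split that arc variable into two nonnegative parts, charged to $\{p,j\}$ and $\{q,j\}$. This preserves the bound and gives a cost-independent relaxation of size $O(n^4)$. Their Proposition 4.1 states that its bound is at least that of HopDEMCF+, a model with cost-dependent inequalities. Theorem 1 therefore gives the following result.

**Proposition 5.1.** Fix $D$ and $\varepsilon>0$.

i) If $D\ge5$, then HopDMCF ($D$ even) and HopDEMCF ($D$ odd) have gap $n^{\Omega(1)}$. This remains true after adding any variables and equations and $O(n^{4-\varepsilon})$ inequalities, provided they are valid and independent of the costs.

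ii) If $D\ge7$ is odd, then Enh-HopDMCF and HopDEMCF+ have gap $n^{\Omega(1)}$.

At $D=5$, the quartic size of the enhanced model is thus the least exponent at which a cost-independent linear model can have a subpolynomial gap. At $D=4$, cubic size suffices, although the trees have the same depth.

## 6. Conclusions

For fixed $D\ge4$ and polynomially many required nodes, listing the center, the path and the destination is optimal in the exponent among cost-independent linear models with a subpolynomial gap. A semidefinite model can save the factor for the destination, and no further power of $n$.

These are worst-case statements. Our costs are not metric and our exponent $\delta$ is very small, so the results are consistent with the small gaps observed on random and Euclidean instances. The semidefinite saving concerns matrix order and does not by itself imply faster computation. The best gap exponent at each size below the threshold remains open.

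## References

Aaronson, S. (2005), "Quantum Computing and Hidden Variables," Physical Review A, Vol. 71.

Braun, G., Pokutta, S., and Zink, D. (2019), "Affine Reductions for LPs and SDPs," Mathematical Programming, Vol. 173.

Friggstad, Z., Könemann, J., Kun-Ko, Y., Louis, A., Shadravan, M., and Tulsiani, M. (2014), "Linear Programming Hierarchies Suffice for Directed Steiner Tree," IPCO.

Garg, N., Konjevod, G., and Ravi, R. (2000), "A Polylogarithmic Approximation Algorithm for the Group Steiner Tree Problem," Journal of Algorithms, Vol. 37.

Göös, M., Lovett, S., Meka, R., Watson, T., and Zuckerman, D. (2016), "Rectangles Are Nonnegative Juntas," SIAM Journal on Computing, Vol. 45.

Gouveia, J., Parrilo, P., and Thomas, R. (2013), "Lifts of Convex Sets and Cone Factorizations," Mathematics of Operations Research, Vol. 38.

Gouveia, L., Leitner, M., and Ljubić, I. (2020), "A Polyhedral Study of the Diameter Constrained Minimum Spanning Tree Problem," Discrete Applied Mathematics, Vol. 285.

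Gouveia, L., and Magnanti, T. (2001), "Network Flow Models for Designing Diameter-Constrained Minimum Spanning and Steiner Trees," Working Paper OR 359-01, MIT.

Gouveia, L., Simonetti, L., and Uchoa, E. (2011), "Modeling Hop-Constrained and Diameter-Constrained Minimum Spanning Tree Problems as Steiner Tree Problems over Layered Graphs," Mathematical Programming, Vol. 128.

Hajiaghayi, M., and Yun, C. (2026), "Tight Approximation Bounds for Group Steiner Tree and Directed Steiner Tree," arXiv:2612.22610.

Kothari, P., Meka, R., and Raghavendra, P. (2017), "Approximating Rectangles by Juntas and Weakly-Exponential Lower Bounds for LP Relaxations of CSPs," STOC.

Lee, J., Raghavendra, P., and Steurer, D. (2015), "Lower Bounds on the Size of Semidefinite Programming Relaxations," STOC.

Li, S., and Laekhanukit, B. (2022), "Polynomial Integrality Gap of Flow LP for Directed Steiner Tree," SODA.

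Pashkovich, K., Pozzi, M., and Sanità, L. (2026), "A Simple Path-Based LP Relaxation for Directed Steiner Tree," arXiv:2603.02825.

Pelleriti, N., and Pokutta, S. (2026), "A Near-Cubic Lower Bound on the Extension Complexity of the Spanning Tree Polytope," arXiv:2612.14834.

Pokutta, S. (2026), "(Approximate) Symmetric Extension Complexity of the Spanning Tree Polytope," arXiv:2606.17017.

Rothvoß, T. (2011), "Directed Steiner Tree and the Lasserre Hierarchy," arXiv:1111.5473.

Yannakakis, M. (1991), "Expressing Combinatorial Optimization Problems by Linear Programs," Journal of Computer and System Sciences, Vol. 43.

Zosin, L., and Khuller, S. (2002), "On Directed Steiner Trees," SODA.

## Appendix – Proof of Proposition 4.1

Choose rows and columns uniformly and independently, and regard $\psi$ as a function of both through (9). For every fixed $(\pi,\tau)$, the pair $(\sigma,\lambda)$ is uniform.

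### Semidefinite rank

We use the following observation twice. Let $B\succeq0$ be random, with $\operatorname{tr}B\le\beta_1$ always and $\mathbb E\operatorname{tr}B\le\beta_2$. Let $\Phi$ be symmetric with operator norm at most $\Gamma$. If $\mathbb E\operatorname{tr}(\Phi B)\le-\omega$, then
$$\Pr\big[\Phi\text{ has an eigenvalue}\le-\omega/(2\beta_2)\big]\ge\omega/(2\Gamma\beta_1).\tag{10}$$
Indeed, the complementary event contributes at least $-\omega/2$ to the expectation.

Let $F=\operatorname{tr}(AB)$ with factors of order $r$. We may assume $r\le\nu^\ell$. After restricting to the range of $\mathbb EA$ and applying a congruence, we have $\mathbb EA=I$. Then $\operatorname{tr}B\le\Gamma$ for every column.

Replace $A$ by zero on rows with $\operatorname{tr}A>2\Gamma^2r$. These rows have probability at most $1/(2\Gamma^2)$. Now $\mathbb EA\preceq I$, and
$$\mathbb E[\psi\operatorname{tr}(AB)\mid\pi]\le-1/2\quad\text{for every }\pi.$$

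*Replacing the column factors.* For fixed $\pi$, the matrix $\Phi_\pi(y)=\mathbb E_{\chi,\tau}[\psi A]$ has operator norm at most $\Gamma$ and degree at most $|K|$ in $y$. By (10), it has an eigenvalue at most $-1/(4\Gamma)$ with probability at least $1/(4\Gamma^2)$. Lemma 3.2 gives matrices $P(\pi,y)$ such that, for every $\pi$,
$$\mathbb E_y\|P\|^2=1,\qquad\mathbb E[\psi\operatorname{tr}(P^TAP)\mid\pi]\le-1/(8\Gamma).$$

Put $Z=\mathbb E[PP^T]$ and $\hat P=Z^{-1/2}P$, with the inverse taken on the range of $Z$. Then $\operatorname{tr}Z=1$ and $\mathbb E[\hat P\hat P^T]\preceq I$. The set $\Pi$ of those $\pi$ with $\mathbb E_y\|\hat P\|^2\le2r$ has probability at least $1/2$.

*Replacing the row factors.* Define
$$\Psi(\chi,\tau)=\mathbb E_{\pi,y}[1_\Pi\,\psi\,\hat P\hat P^T],\qquad\hat A=Z^{1/2}AZ^{1/2}.$$
The matrix $\Psi$ has operator norm at most $\Gamma$ and degree at most $|\mathcal U|$ in $\chi$. Also,
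$$\mathbb E\operatorname{tr}(\Psi\hat A)\le-1/(16\Gamma),\qquad\mathbb E\operatorname{tr}\hat A\le1,\qquad\operatorname{tr}\hat A\le2\Gamma^2r.$$
Put $\beta=1/(128\Gamma^4r)$. By (10), $\Psi$ has an eigenvalue at most $-1/(32\Gamma)$ with probability at least $2\beta$. The set $\mathcal T$ of those $\tau$ for which the conditional probability is at least $\beta$ therefore has probability at least $\beta$.

For each $\tau\in\mathcal T$, apply Lemma 3.2 to obtain $Q(\chi,\tau)$ with $\mathbb E_\chi\|Q\|^2=1$. Let $\mathbb E'$ denote expectation with $\tau$ uniform in $\mathcal T$ and the factor $1_\Pi$ inserted. Then
$$\mathbb E'\|\hat P^TQ\|^2\le1,\qquad\mathbb E'[\psi\|\hat P^TQ\|^2]\le-1/(64\Gamma).\tag{11}$$
The degrees of $\hat P$ in $y$ and of $Q$ in $\chi$ are at most $\Delta=(\Gamma\log_2\nu)^{O(1)}$.

*Truncating.* For fixed $(\pi,\tau)$, write $Q=Q_0+Q_1$, where $Q_1$ collects the components that involve at least $\ell$ of the variables $\chi(u,\pi_u)$. Likewise write $\hat P=P_0+P_1$, where $P_1$ collects the components that involve at least $t+1$ of the variables $y(k,\tau_k)$.

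With $\pi$, $\tau$ and the unselected variables fixed, the entries of $P_0^TQ_0$ have bidegree at most $(\ell-1,t)$. So $\mathbb E'[\psi\|P_0^TQ_0\|^2]\ge0$.

Over uniform $\pi$, a given component of $Q$ enters $Q_1$ with probability at most $(\Delta/\nu)^\ell$. Over $\tau$ uniform in $\mathcal T$, a given component of $\hat P$ enters $P_1$ with probability at most $\beta^{-1}(\Delta/\mu)^{t+1}$. Since $\chi$ and $y$ are independent,
$$\mathbb E'\|\hat P^TQ_1\|^2\le2r(\Delta/\nu)^\ell,$$
$$\mathbb E'\|P_1^TQ_0\|^2\le\frac r\beta\Big(\frac\Delta\mu\Big)^{t+1}\le\frac{128\,\Gamma^4\Delta^{t+1}r}{\nu^\ell}.$$
The last step uses $r\le\nu^\ell$ and $\mu^{t+1}\ge\nu^{2\ell}$.

We have $\hat P^TQ-P_0^TQ_0=\hat P^TQ_1+P_1^TQ_0$. Thus (8) applies to $\mathbb E'$ with $e^2\le r(\Gamma\log_2\nu)^{O(1)}/\nu^\ell$. By (11), $\Gamma e(2+e)\ge1/(64\Gamma)$. This gives the stated bound on $r$.

### Nonnegative rank

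Put $\zeta=\nu^{-2\ell}$. Choose $\rho=(\Gamma\log_2\nu)^{O(1)}$ large enough that
$$\Gamma\sqrt{2\ln(\rho^t/\zeta)/\rho}\le1/(2\Gamma).\tag{12}$$
Consider a rectangle, that is, a set of rows times a set of columns.

*Partitioning the rectangle.* While the remaining rows have measure greater than $\zeta$, choose a largest set $J\subseteq K$ on which some value of $\tau_J$ has conditional probability at least $\rho^{-|J|}$. The empty set always qualifies. Remove the rows with this value as a *piece* with *core* $J$. The pieces have three properties.

- A piece has measure at least $\zeta\rho^{-|J|}$.
- By maximality, for $k\notin J$, every value of $\tau_k$ has probability less than $1/\rho$ within the piece.
- The pieces with $|J|\ge j$ have total measure at most $(\rho/\mu)^j$. This is trivial if $\rho\ge\mu$. Otherwise, the first such piece has measure at most $\mu^{-|J|}$, so the rows remaining just before its removal have measure at most $(\rho/\mu)^{|J|}$.

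Partition the columns in the same way, using $\pi$ and $\nu$, with cores $I\subseteq\mathcal U$.

Call a pair of pieces *good* if $|I|\le\ell-1$ and $|J|\le t$, or if $|I|\le\ell$ and $J=\emptyset$. The rest of the rectangle has measure at most
$$2\zeta+\Big(\frac\rho\mu\Big)^{t+1}+\Big(\frac\rho\nu\Big)^{\ell+1}+\frac\rho\mu\Big(\frac\rho\nu\Big)^\ell\le\frac{5\rho^{t+1}}{\mu\nu^\ell}.\tag{13}$$

*The average of $\psi$ on a good pair.* The sum $\sum_{S\subseteq I\cup J}\psi_S$ is the conditional expectation of $\psi$ given the variables in $I\cup J$. It is nonnegative pointwise, by iv) or by iii) applied to indicators.

For any other $S$, suppose first that $S$ contains a slot $u\notin I$. Let $\mathcal R$ consist of all the row data except $\chi(u,\cdot)$. Within the row piece, let $d_j$ be the expected relative entropy of $\chi(u,j)$ given $\mathcal R$, with respect to the uniform distribution. The piece has measure at least $\zeta\rho^{-t}$. The chain rule and subadditivity of entropy therefore give $\sum_jd_j\le\ln(\rho^t/\zeta)$.

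The column and $\mathcal R$ determine every argument of $\psi_S$ except $\sigma_u$, and $\psi_S$ has mean zero in that argument. Rows and columns are independent within the pair. By Pinsker's inequality and concavity, the average of $\psi_S$ on the pair has absolute value at most
$$\max|\psi_S|\,\Big(2\sum_j\Pr[\pi_u=j]\,d_j\Big)^{1/2}\le\max|\psi_S|\,\sqrt{2\ln(\rho^t/\zeta)/\rho}.$$
If instead $S$ contains a terminal outside $J$, the same argument applies with rows and columns exchanged. By (12), $\psi$ has average at least $-1/(2\Gamma)$ on every good pair.

*Summing over rectangles.* Together with (13), this shows that the integral of $\psi+1/(2\Gamma)$ over any rectangle is at least $-5\Gamma\rho^{t+1}/(\mu\nu^\ell)$.

Suppose $F$ is a sum of $r$ nonnegative matrices of rank one. Each has entries at most $\Gamma$. By thresholding its two factors, we can write it as $\Gamma$ times an average of indicators of rectangles. Hence
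$$-\frac12\ \ge\ \mathbb E\Big[\Big(\psi+\frac1{2\Gamma}\Big)F\Big]\ \ge\ -\frac{5r\,\Gamma^2\rho^{t+1}}{\mu\nu^\ell}.$$
It follows that $r\ge\mu\nu^\ell/(10\Gamma^2\rho^{t+1})$, as required. ♦
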